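# Worst-Case Travel of Aggregative Tracking Feedback Is Exponential in the Team Size for Nonconvex Semialgebraic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregative Tracking Feedback is a distributed law that drives $N$ dynamic agents to the stationary set of a nonconvex cost in which they interact only through an aggregate variable. We ask how far the agents move on the way. For exponentially stable Lipschitz plants, semialgebraic local data of bounded complexity with Lipschitz cost gradients, and a small enough gain, we prove that the closed loop converges to a single point. The length of its trajectory is at most $C^N$ times a length scale set by the initial condition. We then show that exponential growth cannot be avoided. We construct costs for $N$ planar robots that are coupled through one coordinate of their barycentre and have exactly one stationary point. The smoothness constants, the local complexity, and the initial optimality gap do not depend on $N$, and the optimum is less than four units away on average. Yet every motion that divides the gap by ten, while keeping the total cost less than one unit above its minimum, moves the barycentre by at least $2^{N+1}$. The bound covers the closed loop, as well as any centralized controller that knows the costs and respects this limit.

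## I. Introduction

When an optimization method is run as a feedback controller, its iterates are physical configurations. A team of robots pays for the whole trajectory in energy and time, so it matters how the length of that trajectory scales with the team. Two lines of work bear on this question: (i) aggregative feedback optimization and (ii) the length of descent trajectories.

Distributed aggregative optimization was introduced in [2]. Carnevale, Mimmo, and Notarstefano [1] combined it with the timescale separation approach of [3] and allowed nonconvex costs. They proved that their law, Aggregative Tracking Feedback, approaches the set of stationary points. Their theorem neither gives convergence to a single point nor bounds the transient. Later work includes triggered communication [4] and rates for a nonconvex discrete-time scheme [5]. In consensus optimization, convergence of gradient tracking to a point follows from the Kurdyka–Łojasiewicz inequality [6].

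Bounded gradient trajectories of semialgebraic functions have finite length [7]. For polynomials, D'Acunto and Kurdyka [8] bound this length exponentially in the dimension, and [9] gives bounds under curvature assumptions. Several long transients are also known:

- Nesterov's Chebyshev–Rosenbrock function has one stationary point and an exponentially long valley [10].
- Continuous-time Hopfield networks can run a binary counter [11].
- In discrete local search, all ascents can be exponentially long at pathwidth three [12], and some ascents can be so on a star of gadgets [13].

These examples use individually designed couplings between pairs of variables. Aggregative costs allow much less. With twice differentiable data and a $d$-dimensional aggregate, the Hessian is block diagonal up to a term of rank at most $2d$. Writing the Chebyshev–Rosenbrock chain in this form, with one variable per agent, therefore requires $d\ge (N-1)/2$. One might expect a fixed $d$ to exclude long transients, at least when there are no spurious stationary points.

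Our main contribution shows that this fails already for $d=1$. We build a team that has to count to $2^{N-1}$ in order to approach its only stationary point, unless it raises the cost by a fixed amount. The obstruction lies in the shape of a sublevel set, so it does not depend on the graph, the plants, or the information available to the controller. We also strengthen the theorem of [1], for semialgebraic data, to convergence to a point with an $e^{O(N)}$ length bound. For bounded local complexity and small gain, the worst-case normalized travel of the law is thus $e^{\Theta(N)}$. We know of no earlier exponential travel bound for an aggregate of fixed dimension.

The upper bound adapts the *talweg* argument of [8] to the closed loop. The lower bound uses the familiar idea of a counter with geometrically graded energies [11], [12], laid out like the railway circuits of [14]. Its new ingredients are a counter cell without stationary points and a way to share two variables through one scalar aggregate.

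Section II gives the setup and Section III states the results. Section IV proves the upper bound and Section V the lower bound. The lemmas are proved in the appendices.

*Notation.* We write $t_+=\max\{t,0\}$, and $[\mathsf P]$ is $1$ if $\mathsf P$ holds and $0$ otherwise. A function is $C^{1,1}$ if its gradient is Lipschitz. We set $\mathbf 1=1_N\otimes I_d$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. For vector-valued maps, $\nabla$ is the transposed Jacobian. A constant is *universal* if it depends on no parameter.

## II. Problem Formulation and Preliminaries

We use the model of [1]. Agent $i\in\{1,\dots,N\}$ has dynamics $\dot x_i=p_i(x_i,u_i)$.

**Assumption 2.1.** Each $p_i$ is $L_p$-Lipschitz in each argument. There are $L_h$-Lipschitz $C^1$ maps $h_i$ with $p_i(h_i(\bar u_i),\bar u_i)=0$, and constants $\delta_1,\delta_2>0$, such that under every constant input $\bar u_i$,
$$\|x_i(t)-h_i(\bar u_i)\|\le\delta_1e^{-\delta_2t}\|x_i(0)-h_i(\bar u_i)\|.\qquad\square$$

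We call $L_p,L_h,\delta_1,\delta_2$ the *plant constants*. The aggregate and the costs are
$$\sigma(x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d,\qquad F(x)=\sum_{i=1}^Nf_i(x_i,\sigma(x)),\qquad F_h(u)=F(h(u)).$$

**Assumption 2.2.** The maps $f_i$ and $\phi_i$ are $C^1$. The maps $\nabla F$, $\nabla f_i$, and $\phi_i$ are $L$-Lipschitz. The function $F_h$ is radially unbounded, and its minimum is denoted by $F^\star$. $\square$

**Assumption 2.3.** The communication digraph is strongly connected and weight-balanced. $\square$

Let $\mathcal L$ be the Kronecker product of the graph Laplacian with $I_d$. Let $G_1(x,s)$ and $G_2(x,s)$ stack the vectors $\nabla_1f_i(x_i,s_i)$ and $\nabla_2f_i(x_i,s_i)$. With $s=w+\phi(x)$ and $w(0)=z(0)=0$, the closed loop of [1] is
$$
\begin{aligned}
\dot x&=p(x,u), &
\dot u&=-\alpha_1\nabla h(u)\big(G_1(x,s)+\nabla\phi(x)(z+G_2(x,s))\big),\\
\dot w&=-\alpha_2^{-1}\mathcal Ls, &
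\dot z&=-\alpha_2^{-1}\mathcal L(z+G_2(x,s)).
\end{aligned}\tag{1}
$$
Its errors are $e=x-h(u)$ and $\xi=(\xi_1,\xi_2)$, where
$$\xi_1=w+\Pi\phi(x),\qquad \xi_2=z+\Pi G_2(x,\mathbf 1\sigma(x)).$$

To isolate the effect of $N$, we bound the complexity of each agent.

**Assumption 2.4.** The graph of each of the maps $(f_i,\nabla f_i)$, $(\phi_i,\nabla\phi_i)$, and $(h_i,\nabla h_i)$ is a coordinate projection of the zero set of a real polynomial of degree at most $k$ in at most $k$ variables. $\square$

Every semialgebraic set is a projection of a real algebraic set [15]. Hence all $C^1$ semialgebraic data satisfy Assumption 2.4 for some $k$, and one value of $k$ serves all members of a semialgebraic family.

We measure travel against the length scale $R$ of the initial condition, defined by
$$
\begin{aligned}
\mathcal E&=F_h(u(0))-F^\star+\|e(0)\|^2+\|\xi(0)\|^2,\\
R&=\sqrt{\mathcal E}+\operatorname{diam}\{u:F_h(u)\le F^\star+\mathcal E\}.
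\end{aligned}
$$

## III. Travel Bounds

The first result gives the improvement of [1, Th. 3.1] that is possible.

**Theorem 3.1.** Let Assumptions 2.1–2.4 hold and let $\alpha_2>0$. There is $\bar\alpha_1>0$, depending only on $\alpha_2$, the graph, $L$, and the plant constants, with the following property. For $\alpha_1\in(0,\bar\alpha_1]$, every solution of (1) satisfies $(x(t),u(t),\xi(t))\to(h(\bar u),\bar u,0)$ for some $\bar u$ with $\nabla F_h(\bar u)=0$, and
$$\int_0^\infty\big(\|\dot x\|+\|\dot u\|\big)\,dt\le C^NR,\tag{2}$$
where $C$ depends only on $k$ and the plant constants.

For the lower bound we take planar robots that follow position references and share one coordinate of their barycentre:
$$x_i=(x_{i,1},x_{i,2})\in\mathbb R^2,\qquad h_i(u_i)=u_i,\qquad \sigma(x)=\frac1N\sum_{i=1}^Nx_{i,1}.\tag{3}$$

**Theorem 3.2.** There are universal positive constants $L,k,C_0$, and $\Delta_0<1$ such that the following holds. For every $N\ge2$ and $\Delta\in(0,\Delta_0]$, there are costs $f_1,\dots,f_N$ in the setting (3) that satisfy Assumptions 2.2 and 2.4 and have these properties.

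1. $F$ has exactly one stationary point $x^\star$, its global minimizer. Moreover, $F(0)-F^\star=\Delta$ and $\frac1N\sum_i\|x_i^\star\|<4$.
2. On $\Omega=\{x:F(x)<F^\star+1\}$, every robot satisfies $\|x_i\|\le C_0N$.
3. Along every continuous path in $\Omega$ from $0$ to a point with $F-F^\star\le\Delta/10$, the total variation of $\sigma$ is at least $2^{N+1}$.

The variation of $\sigma$ is at most the average distance travelled by a robot. In particular, robots of bounded speed that stay in $\Omega$ need exponential time to divide the gap by ten.

**Corollary 3.3.** Take the costs of Theorem 3.2, any plants satisfying Assumption 2.1 with $h_i(u_i)=u_i$, any graph satisfying Assumption 2.3, and gains as in Theorem 3.1. Let $\Delta$ be below a positive threshold that depends only on the plant constants. Then the solution of (1) with $x(0)=u(0)=0$ satisfies $x(t)\to x^\star$, and
$$\frac1N\sum_{i=1}^N\int_0^\infty\|\dot x_i\|\,dt\ge2^{N+1},\qquad R\le 1+2C_0N^{3/2}.$$
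Hence $C^N$ in (2) cannot be replaced by $e^{o(N)}$, even when $d=1$ and the stationary point is unique.

**Remark 3.4.** Some limit on the cost is needed in Theorem 3.2: in our example, the segment from $0$ to $x^\star$ has $F-F^\star\le2+O(\Delta)$. The value of the limit is only a choice of scale. Replacing $f_i$ by $r^2f_i(\cdot/r,\cdot/r)$ preserves $L$ and $k$, multiplies lengths by $r$, and multiplies the limit and the gap by $r^2$. Since $\Delta$ can be arbitrarily small, every prescribed limit is defeated by some instance. $\square$

**Remark 3.5.** The theorem concerns progress in the cost. The example has exponentially small slopes along the way, so it gives no lower bound on the travel needed merely to reach a small gradient. $\square$

## IV. Closed-Loop System Analysis

Assumptions 2.1–2.4 hold in this section. The proof of Theorem 3.1 has three steps:

1. We summarize the plant and tracking errors by one storage function $Z$.
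2. We bound an integral over the levels of $\Phi(u,\varsigma)=F_h(u)+\varsigma^2$, where $\varsigma\in\mathbb R$.
3. We bound the length of the trajectory by that integral, using the curve $(u,\sqrt Z)$.

### A. Preparatory Results

**Lemma 4.1.** There are a locally Lipschitz function $Z(x,u,\xi)$ and constants $c_p,\kappa\ge1$ such that, for every $\alpha_1>0$ and almost everywhere along (1),
$$\|e\|^2/c_p+\|\xi\|^2/\kappa\le Z\le\|e\|^2+\|\xi\|^2,\tag{4}$$
$$\dot Z\le-Z/\kappa+\kappa\|\dot u\|^2,\qquad\|\dot u/\alpha_1+\nabla F_h(u)\|^2\le\kappa Z,\tag{5}$$
$$\int_0^t\|\dot x\|\le c_p\Big(\|e(0)\|+\int_0^t\|\dot u\|\Big).\tag{6}$$
Here $c_p$ depends only on the plant constants, while $\kappa$ also depends on $L$, $\alpha_2$, and the graph.

This is a variant of [1, Lemmas 4.1–4.3]. Appendix A proves it with the stated dependence of the constants.

**Lemma 4.2.** For $r\ge F^\star$, let $m(r)=\min\{\|\nabla\Phi(v)\|:\Phi(v)=r\}$. There is $C_k$, depending only on $k$, such that
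$$\int_{F^\star}^{F^\star+\mathcal E}\frac{dr}{m(r)}\le C_k^NR.$$

See Appendix B for the proof.

### B. Proof of Theorem 3.1

Set $\bar\alpha_1=1/(4\kappa^2)$ and $V=F_h(u)+Z=\Phi(u,\sqrt Z)$. We have the identity
$$\frac{d}{dt}F_h(u)=-\frac{\alpha_1}2\|\nabla F_h\|^2-\frac{\|\dot u\|^2}{2\alpha_1}+\frac{\alpha_1}2\Big\|\frac{\dot u}{\alpha_1}+\nabla F_h\Big\|^2.$$
Combining it with (5) and the arithmetic–geometric mean inequality gives
$$\dot V\le-\frac{\alpha_1}2\big(\|\nabla F_h\|^2+4Z\big)-\frac{\|\dot u\|^2}{4\alpha_1}\le-\frac{m(V)}{\sqrt2}\|\dot u\|.\tag{7}$$
Thus $V(t)\le V(0)\le F^\star+\mathcal E$. Solutions are therefore bounded and exist for all $t\ge0$.

By Lemma 4.2, $m$ vanishes only on a null subset of $[F^\star,F^\star+\mathcal E]$. At almost every time at which $V$ lies in that set, $\dot V=0$, and then $\dot u=0$ by the first inequality in (7). The substitution $r=V(t)$ now gives
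$$\int_0^\infty\|\dot u\|\,dt\le\sqrt2\,C_k^NR.$$
Together with (6) and $\|e(0)\|\le R$, this proves (2).

In particular, $u(t)$ has a limit $\bar u$. Since $V$ converges, so does $Z$. By (7), both $Z$ and $\|\nabla F_h(u)\|^2$ are integrable, so their limits are zero. Inequality (4) completes the proof. $\blacksquare$

## V. A Multi-robot Counter

We first describe the mechanism. Suppose the robots share two variables, a height $y$ and a lateral position $a$. The cost has two rails, one leading down at $a=2$ and one leading up at $a=0$. Robot $j$ stores a bit $b_j\in\{0,2\}$ and governs the $j$-th cell of the resulting ladder.

If the team enters a cell from below with $b_j=0$, the bit is set and the team is sent back down. If $b_j=2$, the bit is cleared and the team continues upward. At the bottom, the descending rail turns into the ascending one. Each visit to the bottom thus advances a binary counter.

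The proof has three steps:

1. We construct one cell and the two ends of the ladder.
2. We stack the cells and obtain both shared variables from one scalar aggregate.
3. We exclude additional stationary points and show that no path in $\Omega$ can skip a count.

### A. Preparatory Results

We use the following $C^{1,1}$ semialgebraic functions of one variable.

- The step $\theta(t)$ equals $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$.
- The step $J(t)=\theta(4t-1)$ equals $0$ for $t\le1/4$ and $1$ for $t\ge1/2$. We set $\Psi_\varepsilon(t)=2J(t)+\varepsilon t$.
- The odd function $\operatorname{sat}(t)$ equals $t$ on $[0,2]$, $t-(t-2)^2/2$ on $[2,3]$, and $5/2$ for $t\ge3$.

With $A=400$, a small constant $\eta>0$, and $\tau>0$, define the double wells
$$
\begin{aligned}
D(t)&=t^2(t-2)^2,\\
T_\tau(a)&=D(a)+\tau\eta\,(2\theta(a)-1),\\
W(b)&=AD(b)+7\eta\,(1-2\theta(b-1)).
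\end{aligned}
$$
Both $T_\tau'$ and $W'$ have the sign of $D'(t)=4t(t-1)(t-2)$. At $a=0,1,2$, the function $T_\tau$ takes the values $-\tau\eta$, $1+\tau\eta$, and $\tau\eta$.

Let $Q=[-3,3]^2$. We call a function $g(a,b,y)$ *outward* if $a\,\partial_ag\ge0$ for $|a|\ge2$ and $b\,\partial_bg\ge0$ for $|b|\ge2$.

**Lemma 5.1 (cell).** There are universal constants $B>1$ and $\eta\in(0,1/100)$, and fixed $C^{1,1}$ semialgebraic functions $P\ge0$ and $\bar E$ on $Q\times[-\frac14,\frac{25}4]$, such that the following holds for $H_\varepsilon=2P+\varepsilon\bar E$ and every $\varepsilon>0$.

(a) $H_\varepsilon$ is outward and has no stationary point.

(b) Near the ends of the cell,
$$H_\varepsilon(a,b,y)=\begin{cases}\Psi_\varepsilon(W(b))+\Psi_\varepsilon(T_{3+y}(a)),&|y|\le1/4,\\ B\varepsilon b^2+\Psi_{B\varepsilon}(T_{y-3}(a)),&|y-6|\le1/4.\end{cases}$$

(c) On $\{P<1,\ 0\le y\le6\}$ there is a locally constant label $\ell\in\{0,1,2\}$ with
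$$\ell=[a<1]+[b>1]\ \text{ at }y=0,\qquad\ell=2[a<1]\ \text{ at }y=6.$$
At the points of this set with $y<2$, we have $b\ne1$ and $\ell-[b>1]\in\{0,1\}$.

See Appendix C for the proof.

**Lemma 5.2 (ends).** There is an outward $C^{1,1}$ semialgebraic function $S(a,y)$ on $[-3,3]\times\mathbb R$ whose only stationary point is $(0,2)$. It has bounded $\partial_aS$, tends to $+\infty$ as $|y|\to\infty$ uniformly in $a$, and satisfies
$$S(a,y)=T_{3+y}(a)\ \ (|y|\le1),\qquad S(a,2)=T_5(a)+\eta/2,\qquad S(1,y)\ge1\ \ (y\ge0).$$

See Appendix D for the proof.

### B. Construction of the Costs

Set $M=N-1$, $y_j=6j$, $\varepsilon=\Delta/(10\eta)$, and $\varepsilon_j=\varepsilon B^{j-M-1}$. We take $\Delta_0$ small enough that $\varepsilon\le1$. For $0\le j\le M$, let
$$S_j(a,y)=\Psi_{\varepsilon_{j+1}}(S(a,y-y_j)).$$
Let $\omega_0\equiv1$ and $\omega_M\equiv0$, and let $\omega_j(y)=\theta(2(y-y_j)+\frac12)$ for $0<j<M$. For $1\le j\le M$, define on $Q\times\mathbb R$
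$$
g_j(a,b,y)=\begin{cases}
\Psi_{\varepsilon_j}(W(b))+\omega_{j-1}(y)S_{j-1}(a,y),&y\le y_{j-1}+\frac14,\\
H_{\varepsilon_j}(a,b,y-y_{j-1}),&y_{j-1}+\frac14\le y\le y_j-\frac14,\\
\varepsilon_{j+1}b^2+(1-\omega_j(y))S_j(a,y),&y\ge y_j-\frac14.
\end{cases}
$$
By Lemma 5.1(b), the pieces match together with their gradients. Each $g_j$ is outward, and $\nabla g_j$ has a universal Lipschitz constant. At each height, at most two of the $g_j$ depend on $a$.

The sum $\Gamma(a,b_1,\dots,b_M,y)=\sum_jg_j(a,b_j,y)$ satisfies
$$
\Gamma=\begin{cases}
S_0(a,y)+\sum_i\Psi_{\varepsilon_i}(W(b_i)),&y\le\frac14,\\[2pt]
H_{\varepsilon_j}(a,b_j,y-y_{j-1})+\sum_{i<j}\varepsilon_{i+1}b_i^2+\sum_{i>j}\Psi_{\varepsilon_i}(W(b_i)),&y_{j-1}-\frac14\le y\le y_j+\frac14,\\[2pt]
S_M(a,y)+\sum_i\varepsilon_{i+1}b_i^2,&y\ge y_M-\frac14.
\end{cases}\tag{8}
$$
By Lemmas 5.1(a) and 5.2, the only stationary point of $\Gamma$ is $a=0$, $b=0$, $y=y_M+2$.

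Let $\Lambda\ge1$ be a universal bound on all $|\partial_ag_j|$ and on the Lipschitz constants of all $\partial_aS_j(\cdot,y)$. Set $K=2\Lambda^2$ and $q(t)=(|t|-2)_+^2$. With the abbreviations
$$a_j=x_{j,1}-\sigma+2,\qquad b_j=x_{j,2},\qquad y=\sigma+y_M+2,$$
the local costs are
$$
\begin{aligned}
f_j(x_j,\sigma)&=g_j(\operatorname{sat}a_j,\operatorname{sat}b_j,y)+q(a_j)+q(b_j)+K(x_{j,1}-\sigma)^2,\qquad j\le M,\\
f_N(x_N,\sigma)&=x_{N,2}^2-\frac KM(x_{N,1}-\sigma)^2.
\end{aligned}\tag{9}
$$

Robot $N$ supplies the second shared variable. Offsets from the barycentre sum to zero, so $x_{N,1}-\sigma=-M(\bar a-2)$, where $\bar a$ is the mean of the $a_j$. The concave term of $f_N$ therefore turns the other robots' quadratic terms into a variance. The variables $(a_1,\dots,a_M,b_1,\dots,b_M,y,x_{N,2})$ are affine coordinates on $\mathbb R^{2N}$, and in them
$$F=\sum_{j=1}^M\Big(g_j(\operatorname{sat}a_j,\operatorname{sat}b_j,y)+q(a_j)+q(b_j)+K(a_j-\bar a)^2\Big)+x_{N,2}^2.\tag{10}$$

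### C. Proof of Theorem 3.2

*Assumptions.* The derivatives $\partial_ag_j$ and $\partial_bg_j$ are universally bounded, so the gradients of the costs (9) have a universal Lipschitz constant. The same holds for $\nabla F$, because the linear map $x\mapsto(x_i,\sigma(x))_{i\le N}$ has norm at most $\sqrt2$. All the costs belong to finitely many semialgebraic families with parameters $\varepsilon_j,y_j,y_M,1/M$. Thus $k$ is universal.

Each $g_j$ is bounded below by $-\varepsilon_j$ times a universal constant. Since the $\varepsilon_j$ are geometric, the sum of these lower bounds is at least $-C_1\varepsilon$ for a universal $C_1$. We choose $\Delta_0$ so that $C_1\varepsilon\le1/2$. The terms $q$, the term $x_{N,2}^2$, and the growth of $S$ make $F$ radially unbounded.

*Property 1.* Consider a stationary point of (10). Clearly $x_{N,2}=0$. Since $g_j$ is outward, $|b_j|\le2$. If the largest $a_j$ exceeded $2$, the derivative of $F$ in that variable would be positive. The smallest $a_j$ is treated in the same way, so $|a_j|\le2$ for all $j$. Therefore
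$$\gamma_j:=\partial_ag_j(a_j,b_j,y)=-2K(a_j-\bar a),\qquad\sum_j\gamma_j=0.$$

Suppose some $\gamma_j$ is nonzero. Then exactly two are, and for some $0<j<M$,
$$\gamma_j=(1-\omega_j)\,\partial_aS_j(a_j,y),\qquad\gamma_{j+1}=\omega_j\,\partial_aS_j(a_{j+1},y)=-\gamma_j.$$
Thus $\partial_aS_j(\cdot,y)$ vanishes between $a_j$ and $a_{j+1}$. This gives the contradiction
$$|\gamma_j|\le\Lambda|a_j-a_{j+1}|=\Lambda|\gamma_j|/K<|\gamma_j|.$$

Hence all $a_j$ coincide and $(\bar a,b,y)$ is stationary for $\Gamma$. This leaves the single candidate
$$x_j^\star=(-2,0)\quad(j\le M),\qquad x_N^\star=(2M,0),$$
which must be the global minimizer. The average of the norms $\|x_i^\star\|$ is $4M/N<4$. The origin corresponds to $a_j=2$, $b_j=0$, $y=y_M+2$. By Lemma 5.2, $F(0)=\frac{11}2\eta\varepsilon$ and $F^\star=-\frac92\eta\varepsilon$, and their difference is $\Delta$.

*Property 2.* Let $\mathcal P$ be the function obtained from $\Gamma/2$ by setting $\varepsilon=0$:
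$$
\mathcal P=\begin{cases}
J(S(a,y))+\sum_iJ(W(b_i)),&y\le0,\\
P(a,b_j,y-y_{j-1})+\sum_{i>j}J(W(b_i)),&y_{j-1}\le y\le y_j,\\
J(S(a,y-y_M)),&y\ge y_M.
\end{cases}
$$
The lower bounds on $\bar E$, $S$, and $W$ that define $C_1$ also give $\Gamma\ge2\mathcal P-C_1\varepsilon$.

For each of the at most two indices such that $g_j$ depends on $a$, we have
$$g_j(\operatorname{sat}a_j,\cdot,\cdot)+K(a_j-\bar a)^2\ge g_j(\operatorname{sat}\bar a,\cdot,\cdot)-\frac{\Lambda^2}{4K}.$$
It follows that $F\ge2\mathcal P(\operatorname{sat}\bar a,\operatorname{sat}b,y)-\frac34$, where $\operatorname{sat}$ acts componentwise. Since $F^\star<0$,
$$x\in\Omega\quad\Longrightarrow\quad\mathcal P(\operatorname{sat}\bar a,\operatorname{sat}b,y)<1.\tag{11}$$
The growth of $S$ then keeps $y$ within a universal distance of $[0,y_M]$. By (10), the quantities $q(a_j)$, $q(b_j)$, and $x_{N,2}^2$ are at most $3/2$ on $\Omega$. Returning to the coordinates $x$ proves property 2.

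*Property 3.* On $\{\mathcal P<1,\ y\ge0\}$, define the count
$$
\chi=\begin{cases}
2^{j-1}\ell(a,b_j,y-y_{j-1})+\sum_{i>j}2^{i-1}[b_i>1],&y_{j-1}\le y\le y_j,\\
2^M[a<1],&y\ge y_M.
\end{cases}
$$
Each expression is locally constant on its domain, because $J(W(1))=1$ and $S(1,y)\ge1$ for $y\ge0$. At $y=y_j$ with $j\ge1$, Lemma 5.1(c) shows that both adjacent expressions equal
$$2^j[a<1]+\sum_{i>j}2^{i-1}[b_i>1].$$
Hence $\chi$ is locally constant. Lemma 5.1(c) also shows that $\chi_0=\sum_{i=1}^M2^{i-1}[b_i>1]$ is locally constant on $\{\mathcal P<1,\ y<2\}$, and that
$$\chi-\chi_0\in\{0,1\}\qquad\text{for }0\le y<2.\tag{12}$$

Through (11), we regard $\chi$ and $\chi_0$ as functions on the corresponding parts of $\Omega$. At the origin, $\chi=0$.

The target set $\{F\le F^\star+\Delta/10\}$ is connected, since the gradient flow of $F$ stays in it and converges to the only stationary point. On the slice $y=y_M$, formula (10) gives
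$$F\ge-3\eta\varepsilon=F^\star+3\Delta/20.$$
The target set avoids this slice and contains $x^\star$. It therefore lies in $\{y>y_M\}$, and $\chi=2^M$ on it.

Now take a path as in the statement. Call a maximal time interval on which $y<2$ a *visit* if $y<0$ somewhere in it. By uniform continuity there are finitely many visits. The count $\chi$ is constant on every time interval on which $y\ge0$. During a visit $\chi_0$ is constant, so by (12) the count changes by at most one across the visit.

There must therefore be at least $2^M$ visits. Each begins and ends at $y=2$, so it contributes at least $4$ to the variation of $y$. Since $y-\sigma$ is constant, the variation of $\sigma$ is at least $2^{M+2}=2^{N+1}$. $\blacksquare$

### D. Proof of Corollary 3.3

Initially $e=0$ and $\xi_1=0$. By (9), $\nabla_2f_i(0,0)$ vanishes for $i\ne M$ and is $O(\varepsilon)$ for $i=M$. Hence $\mathcal E\le C_2\Delta$ for a universal $C_2$.

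Smoothness gives $\|\nabla F\|^2\le2L(F-F^\star)$. Using (4) and (7), we obtain for all $t$
$$F(x)-F^\star\le2(F(u)-F^\star)+L\|e\|^2\le(2+Lc_p)\,\mathcal E.$$
If $(2+Lc_p)C_2\Delta<1$, the trajectory stays in $\Omega$. It converges to $x^\star$ by Theorem 3.1, so property 3 gives the travel bound. Finally, $\mathcal E<1$, and property 2 gives the bound on $R$. $\blacksquare$

## VI. Conclusion

For semialgebraic data of bounded local complexity and small gain, Aggregative Tracking Feedback converges to a point, and its worst-case travel relative to $R$ is $e^{\Theta(N)}$. A scalar aggregate, uniform smoothness, and a unique stationary point do not remove the exponential growth. A polynomial guarantee requires either more structure in the costs or a controller that lets the cost rise substantially. We have not determined the best base of the exponential, nor whether the lower bound holds for agents with scalar states.

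## Appendix A. Proof of Lemma 4.1

We use the standard converse Lyapunov construction [16]. Let $X(t;x,u)$ be the plant solution under the constant input $u$. Choose $t_0>0$ with $\delta_1e^{-\delta_2t_0}\le1/2$, and set
$$Y(x,u)=\int_0^{t_0}\|X(t;x,u)-h(u)\|^2dt.$$
The norm in the integral lies between $\exp(-L_pt)\|e\|$ and $\delta_1\exp(-\delta_2t)\|e\|$, so $Y$ is comparable to $\|e\|^2$. Under constant input, $\dot Y\le-\frac34\|e\|^2$. By Grönwall's inequality, $\sqrt Y$ is globally Lipschitz. Thus, along (1),
$$\frac d{dt}\sqrt Y\le-c\|e\|+c'\|\dot u\|,$$
where all constants so far depend only on the plant constants. Integrating and using $\|\dot x\|\le L_p\|e\|$ proves (6). Young's inequality gives $\dot Y\le-c\|e\|^2+c'\|\dot u\|^2$ with new constants.

From here on, the positive constants $c,c'$ may also depend on $L$, $\alpha_2$, and the graph. By Assumption 2.3 and the initialization, $\xi_1$ and $\xi_2$ lie in $\ker\mathbf 1^\top$, where $\mathcal L+\mathcal L^\top$ is positive definite. Since $s=\mathbf 1\sigma+\xi_1$,
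$$
\begin{aligned}
\dot\xi_1&=-\alpha_2^{-1}\mathcal L\xi_1+\tfrac d{dt}\Pi\phi(x),\\
\dot\xi_2&=-\alpha_2^{-1}\mathcal L\big(\xi_2+G_2(x,s)-G_2(x,\mathbf 1\sigma)\big)+\tfrac d{dt}\Pi G_2(x,\mathbf 1\sigma).
\end{aligned}
$$
The last term in each line has norm at most $c'\|e\|$. Therefore
$$\tfrac d{dt}\|\xi_1\|^2\le-c\|\xi_1\|^2+c'\|e\|^2,\qquad\tfrac d{dt}\|\xi_2\|^2\le-c\|\xi_2\|^2+c'(\|e\|^2+\|\xi_1\|^2).$$

Set $Z=\lambda_0Y+\lambda_1\|\xi_1\|^2+\lambda_2\|\xi_2\|^2$. Choose $\lambda_0>0$ from the plant constants so that $\lambda_0Y\le\|e\|^2$, and then choose $\lambda_1,\lambda_2\in(0,1]$ successively small. This gives (4) and the first inequality in (5).

Finally, substitute $z=\xi_2-\Pi G_2(x,\mathbf 1\sigma)$ into (1). The vector $-\dot u/\alpha_1$ differs from $\nabla h(u)\nabla F(x)$ by at most $c'\|\xi\|$. The latter differs from $\nabla F_h(u)$ by at most $L_hL\|e\|$. This gives the second inequality in (5). $\blacksquare$

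## Appendix B. Proof of Lemma 4.2

Say that a set has *size* at most $\varrho\ge2$ if it is a Boolean combination of sign conditions on at most $\varrho$ polynomials of degree at most $\varrho$. We use the following case of quantifier elimination [17, Th. 14.16]. There is a universal $c$ such that a coordinate projection that removes $n\ge1$ variables and retains at most four turns size $\varrho$ into size at most $\varrho^{cn}$.

The function $\Phi$ is radially unbounded. For $r\ge F^\star$, the set $\mathcal K(r)$ of minimizers of $\|\nabla\Phi\|$ on $\{\Phi=r\}$ is therefore nonempty and compact. Its support function is differentiable almost everywhere, so almost every linear form has a unique minimizer on it. By Fubini's theorem, there is a linear form $\psi$ with a unique minimizer $v(r)$ on $\mathcal K(r)$ for almost every $r$.

All these objects are semialgebraic. Hence $v(r)$ is defined and $C^1$ outside finitely many levels. Differentiating $\Phi(v(r))=r$ gives
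$$1\le m(r)\|v'(r)\|.\tag{13}$$

For each coordinate $j$, consider
$$\mathcal S_j=\{(\Phi(v),\|\nabla\Phi(v)\|^2,\psi(v),v_j)\}\subset\mathbb R^4,$$
where $v$ ranges over the domain of $\Phi$. Write down the equations of Assumption 2.4, the definition of $\sigma$, and the chain rule, and add their squares. This represents $\mathcal S_j$ as a projection of the zero set of one polynomial of degree $O(k)$ in $O(kN)$ variables. So $\mathcal S_j$ has size $\exp(O_k(N))$.

Keep the points of $\mathcal S_j$ whose second and third coordinates are lexicographically minimal given the first, and project onto the first and fourth coordinates. This takes two further projections, each removing at most three variables. The resulting planar set has size $\varrho=\exp(O_k(N))$. Outside finitely many levels, it is the graph of $r\mapsto v_j(r)$.

All but finitely many horizontal lines meet this set in finitely many points. Such a line meets it in at most $\varrho^2$ points, because each of them is a root of a defining polynomial that is not identically zero on the line. For $r\le F^\star+\mathcal E$, the values $v_j(r)$ lie in an interval of length $2R$. Integrating the number of preimages gives
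$$\int_{F^\star}^{F^\star+\mathcal E}|v_j'(r)|\,dr\le2R\varrho^2.$$
Summing over the at most $kN+1$ coordinates and using (13) proves the lemma. $\blacksquare$

## Appendix C. Proof of Lemma 5.1

As in Cerf theory [18], we view a function of $(a,b,y)$ as a family of functions of $(a,b)$. A point is *slice-stationary* if the derivatives in $a$ and $b$ vanish there, and its *slope* is the derivative in $y$. We first build a family $E$ whose slice-stationary points all have nonzero slope.

### Step 1: Definition of $E$

Let $\lambda$, $\mu$, and $\nu$ be the projections onto $[0,1]$ of $y-1$, $y-2$, and $5-y$, respectively. Put
$$\beta=\theta(b-1),\qquad\tilde a=a+\nu(1-a/2),\qquad\zeta(b)=AD(b)\,[0\le b\le2]+\frac\eta2\,\theta\Big(\frac{b+1}3\Big).$$
For $-1\le y\le3$, define
$$
\begin{aligned}
E={}&AD(b)+(1-\beta)\big(T_{3+y}(a)+7\eta\big)+\beta\big(T_{3+y}(a+2\lambda)-7\eta\big)\\
&+\lambda(\theta(b)-\beta)a_+^2-\mu\,\theta(1-|a|)\,\zeta(b).
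\end{aligned}\tag{14}
$$
For $4\le y\le7$, define
$$E=B\Big(\big(b-2\nu(1-\theta(a))\big)^2+T_{y-3}(\tilde a)\Big).\tag{15}$$
For $3\le y\le4$, interpolate linearly in $y$.

In the $(a,b)$-plane, let $v^-=(-2,2)$ and $v^+=(2,0)$. Let $U^\pm$ be the open squares of side one centred at $v^\pm$, and let $Q'=Q\setminus(U^-\cup U^+)$. The function
$$\big(b-2(1-\theta(a))\big)^2+D(1+a/2)$$
vanishes only at $v^\pm$, so it has a minimum $c_0>0$ on $Q'$. Choose $B>13$ such that $Bc_0\ge2+|E(a,b,3)|$ for all $(a,b)\in Q$ and all $\eta\in(0,1]$. Then fix $\eta=1/(100B)$. With these choices,
$$E(\cdot,4)\ge1+|E(\cdot,3)|\qquad\text{on }Q'.\tag{16}$$

The function $E$ is continuous, piecewise polynomial, and outward. It is $C^{1,1}$ on each slab between consecutive integer heights, and its gradient in $(a,b)$ is continuous across slabs.

### Step 2: Slopes

We claim that at every slice-stationary point the two one-sided slopes are nonzero and have the same sign.

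Suppose first that $y\le2$, or that $y\le3$ and $|a|\ge1$. Then the last term of (14) vanishes, and $\partial_bE$ has the sign of $D'(b)$. This is immediate for $b\notin(1,2)$. For $b\in(1,2)$, we have $D'(b)\le-\frac23\beta'$, while $D\le225$ on $[-3,5]$. Hence $\partial_bE\le(225-\frac23A)\beta'<0$. In these regions only $b=0,1,2$ need to be examined.

*Heights $[-1,1]$ and $[1,2]$.*

- For $b=0$, the slice-stationary points are $a=0,1,2$, with slopes $-\eta,\eta,\eta$.
- For $b=2$, they are $a+2\lambda=0,1,2$, with the same slopes.
- For $b=1$, they are the stationary points of $T_{3+y}(a)+\lambda a_+^2$. One is $a=0$, with slope $-\eta$. All others have $a\ge1$ and slope at least $\eta$. At $y=2$ these others have disappeared, since $D'(a)+2a=2a\big(2(a-1)(a-2)+1\big)>0$ for $a\ge1$.

*Heights $[2,3]$.* For $|a|\ge1$, the slice-stationary points are $v^-$, with slope $-\eta$, and $(-1,2)$, $(1,0)$, $v^+$, with slope $\eta$.

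For $0<|a|<1$, both $T_{3+y}'(a)$ and $T_{3+y}'(a+2)$ have the sign of $a$, and the remaining terms of $\partial_aE$ have that sign or vanish. This leaves $a=0$, where
$$E=AD(b)+(4-y)\eta(1-2\beta)-\mu\zeta(b).$$
The derivative in $b$ is negative for $b<0$ and for $1<b<2$, and positive for $b>2$. At $b=2$ the slope is $\eta/2$. For $b\in[0,1]$ the slope is $-\eta-\zeta(b)<0$. At $y=3$ no point with $b\in[0,1]$ is slice-stationary, because there
$$\partial_bE=-\frac\eta6\,\theta'\Big(\frac{b+1}3\Big)<0.$$
We also record that
$$E<A+\tfrac14\quad\text{at every slice-stationary point with }2\le y\le3.\tag{17}$$

*Heights $[3,4]$.* On each square $U^\pm$, the $b$-derivatives of $E(\cdot,3)$ and $E(\cdot,4)$ both have the sign of the displacement of $b$ from its central value. When $b$ has its central value, the same is true of the $a$-derivatives and the displacement of $a$. Hence the centre is the only slice-stationary point in each square. The slopes at $v^\pm$ are $\pm(B-13)\eta$. On $Q'$, the slope is positive by (16).

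*Heights $[4,5]$ and $[5,7]$.* The slice-stationary points of (15) are given by $b=2\nu(1-\theta(a))$ and $\tilde a=0,1,2$. Their slopes are $-B\eta,B\eta,B\eta$.

It remains to compare signs at the junctions. From either side, the points with negative slope are exactly the following:

- at $y=1$, the three points with $a=0$;
- at $y=2$, the points $(0,0)$, $(0,1)$, and $v^-$;
- at $y=3$ and $y=4$, the point $v^-$;
- at $y=5$, the point $(0,0)$.

This proves the claim.

### Step 3: Walls and labels

Define a closed set $\Sigma\subset Q\times[0,6]$ by its slices. For $0\le y\le2$, let
$$\Sigma_y=\{b=1\}\cup\{a=1,\ b\le1\}\cup\{a+2\lambda=1,\ b\ge1\}.$$
For $2<y<4$, let $\Sigma_y$ be $\Sigma_2$ with the *door* $\{|a|<1,\ b=1\}$ removed. This slice is contained in $Q'$. Let $\Sigma_4=Q'$, and let $\Sigma_y=\{\tilde a=1\}$ for $4<y\le6$.

We have $E\ge3/4$ on $\Sigma$. For $y\le3$, the last term of (14) vanishes on $\Sigma$, so
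$$E\ge AD(b)+(1-\beta)D(a)+\beta D(a+2\lambda)-13\eta\ge1-13\eta.$$
On the third piece of $\Sigma_y$ we used $AD(b)+\beta\ge1$ for $b\ge1$. This holds because the left side decreases on $[1,2]$, equals $1$ at $b=2$, and increases afterwards. For $3\le y\le4$ the bound follows from (16). For $y>4$ we have $E\ge B$ on $\Sigma$.

Off $\Sigma$, define
$$
\ell=\begin{cases}
[a<1],&y<4,\ b<1,\\
1,&y<4,\ b=1\ \text{(the door)},\\
1+[a+2\lambda<1],&y<4,\ b>1,\\
2[\tilde a<1],&y\ge4.
\end{cases}
$$
Both sides of the door have label $1$. Near $y=4$, the label is $0$ over $U^+$ and $2$ over $U^-$ from both sides. Thus $\ell$ is locally constant and has the properties in (c) on the complement of $\Sigma$.

### Step 4: Smoothing

For $0<\rho<1/4$, let
$$\bar E(a,b,y)=\frac1{2\rho}\int_{y-\rho}^{y+\rho}E(a,b,t)\,dt.$$
This function is $C^{1,1}$ and outward. It is semialgebraic, because we integrate polynomials between semialgebraic breakpoints. Since $E$ is affine in $y$ on $[-1,1]$, $[2,3]$, and $[5,7]$,
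$$\bar E=E\qquad\text{for }y\in[-\tfrac14,\tfrac12]\cup[\tfrac52,\tfrac{11}4]\cup[\tfrac{11}2,\tfrac{25}4].\tag{18}$$

For small $\rho$, the function $\bar E$ has no stationary point in $Q\times[-\frac14,\frac{25}4]$. Otherwise, as $\rho\to0$, such points would accumulate at a slice-stationary point of $E$. By Step 2, $\partial_yE$ has one strict sign near that point. The same then holds for its average $\partial_y\bar E$, which is a contradiction. Fix such a $\rho$, small enough also that $\bar E\ge1/2$ on $\Sigma$.

### Step 5: Definition of $P$

Let $\omega(y)=J(y)J(6-y)$. It equals $1$ on $[\frac12,\frac{11}2]$ and $0$ within $1/4$ of the heights $0$ and $6$. Put
$$P_0=\begin{cases}J(W(b))+J(T_{3+y}(a)),&y\le\frac12,\\ J(T_{y-3}(a)),&y\ge\frac{11}2,\end{cases}$$
with the values in between being irrelevant, and define
$$P=(1-\omega)P_0+\omega\big(J(\bar E)+J(3-y)J(\bar E-A)\big).$$
This function is nonnegative, outward, semialgebraic, and $C^{1,1}$. Property (b) follows from (18). On $\Sigma$ we have $J(\bar E)=1$, and also $P_0\ge1$ wherever $\omega<1$. Hence $P\ge1$ on $\Sigma$, and (c) follows from Step 3.

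It remains to exclude stationary points of $H_\varepsilon$.

*Heights $[\frac12,\frac{11}2]$.* Here
$$\nabla H_\varepsilon=\big(\varepsilon+2J'(\bar E)+2J(3-y)J'(\bar E-A)\big)\nabla\bar E-2J'(3-y)J(\bar E-A)\,(0,0,1).$$
A stationary point of $H_\varepsilon$ would be slice-stationary for $\bar E$. The last term would vanish there, because $J'(3-y)=0$ outside $(\frac52,\frac{11}4)$ and (17)–(18) apply inside that interval. Then $\nabla\bar E=0$, contrary to Step 4.

*Heights $y\le\frac12$.* Here $\bar E=W(b)+T_{3+y}(a)$. At fixed $y$, the function $H_\varepsilon$ is a function of these two summands with positive partial derivatives. Its slice-stationary points are therefore the nine points of $\{0,1,2\}^2$. Near each of them, both $P_0$ and $J(\bar E)+J(\bar E-A)$ are constant, with the value that $[a=1]+[b=1]$ takes at that point. Thus $P$ is locally constant there, and $\partial_yH_\varepsilon=\pm\varepsilon\eta\ne0$.

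*Heights $y\ge\frac{11}2$.* The same argument applies to the summands $b^2$ and $T_{y-3}(a)$. The slice-stationary points have $b=0$ and $a\in\{0,1,2\}$. Near each of them, $P_0$ and $J(\bar E)$ equal the same constant, because $B\eta=1/100$. Hence $\partial_yH_\varepsilon=\pm\varepsilon B\eta\ne0$. This proves (a). $\blacksquare$

## Appendix D. Proof of Lemma 5.2

Let $\zeta_0(a)=D(a)\,[0\le a\le2]+\frac\eta2\theta\big(\frac{3-a}3\big)$, and define
$$S(a,y)=T_{3+\operatorname{sat}y}(a)-\theta(-1-y)\,\zeta_0(a)+\frac\eta2(y-1)_+^2+(-2-y)_+^2.$$
Note that $3+\operatorname{sat}y\ge1/2$. All the stated properties except the one about stationary points can be read from this formula. For that one, observe that $\partial_aS$ is negative for $a<0$, zero at $a=0$, and positive for $0<a<1$.

Let $a\ge1$. If $y\le-2$, then
$$\partial_aS=D'(a)[a>2]+\frac\eta6\,\theta'\Big(\frac{3-a}3\Big)>0.$$
If $y>-2$, then $\partial_yS\ge\eta\operatorname{sat}'(y)+\eta(y-1)_+>0$.

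Finally, at $a=0$,
$$\partial_yS=-\eta\operatorname{sat}'(y)+\frac\eta2\theta'(-1-y)+\eta(y-1)_+-2(-2-y)_+.$$
Since $\theta'\le3/2$, this is negative for $y<2$, zero at $y=2$, and positive for $y>2$. $\blacksquare$
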